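# Many Agents Meet Many Actions: A Fourth-Root Law for Offline Mean-Field Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline Mean-Field Multi-Agent Reinforcement Learning (MF-MARL), a population is recorded through $m$ sampled agents, and this one sample must serve to evaluate every action. We ask how $m$ has to grow with the number of actions $A$. For the mean-embedding model of Chen et al. (2021), with $N$ trajectories and fixed horizon and coverage, we prove that the minimax suboptimality is

$$\frac1{\sqrt N}+\min\left\{1,\ \sqrt{\frac{\log A}{m}},\ A^{1/4}\sqrt{\frac{\log A}{m\min\{m,\log N\}}}\right\},$$

up to a factor of order $\log^2(2+\min\{A,m,\log N\})$. With unlimited trajectories, accuracy $\epsilon$ therefore takes $\min\{A^{1/4}/\epsilon,1/\epsilon^2\}$ observed agents, up to powers of $\log A$. The same law governs the least possible bias in estimating the largest of $A$ arbitrarily correlated means. Our main tool shows that $k$ samples can stand in for almost $k^2$ samples, in any dimension and under any distribution, when the target is a function of the empirical mean with small Fourier norm.

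## 1 Introduction

MF-MARL describes a large population of homogeneous agents by the distribution of their states. Chen et al. (2021) embed this distribution in a reproducing kernel Hilbert space (RKHS) and learn a policy from offline data with a pessimistic algorithm, SAFARI. The data never contain the distribution itself. They contain the states of $m$ sampled agents at each step.

Every Bellman backup in this model maximizes over $A$ population averages, one per action, and all of them are estimated from the same $m$ agents. The resulting bias does not average out over trajectories. Maximizing the empirical averages gives a bias of order $\sqrt{\log A/m}$. For two actions, classical polynomial approximation reduces this to order $1/m$. We ask what happens in between: *how many more agents must be observed when more actions are available?*

The answer is the fourth root of $A$, until the plug-in rate takes over. We propose an algorithm named VISTA (VIrtual-Sample pessimisTic value iterAtion) with two components: (1) a signed estimator that uses the observed agents to imitate a much larger sample; (2) a pessimistic correction applied to individual agents, which keeps each estimated value function a maximum of $A$ averages. With enough trajectories, its error from observing only $m$ agents is $\mathcal O(H^2A^{1/4}\sqrt{\log A}/m)$ for horizon $H$, under any bounded kernel.

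We prove a lower bound that matches for all $N$, $m$ and $A$, up to a factor that is at most of order $(\log\log N)^2$. The hard instances have a kernel of rank two and constant coverage. The cost of many actions is thus separate from both the effective dimension and distribution shift.

Section 2 discusses earlier work, Section 3 states the model, and Section 4 presents the algorithm. Section 5 gives the upper and lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related Work

• **Mean-Field RL from Sampled Agents.** Wang et al. (2020) analyze fitted Q-iteration on empirical mean embeddings, with a sampling term that is at best of order $\sqrt{\log A/m}$. Terms of order $m^{-1/2}$ also appear, in different models, for cooperative subsampling (Anand et al., 2024) and offline mean-field games (Makkar et al., 2026). Our pessimism argument follows Jin et al. (2021). Using a second measurement as an instrument is classical (Fuller, 1987), as are instruments in value estimation (Bradtke and Barto, 1996).

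• **Maximization Bias and Nonsmooth Functionals.** Van Hasselt (2013) studies the bias of the plug-in and cross-validation estimators of a largest mean. Viakhirev et al. (2026) give sharp bounds for the plug-in estimator under several kinds of dependence. Polynomial debiasing and moment-matching lower bounds go back to Lepski et al. (1999) and Cai and Low (2011). For $N$ groups of $m$ Bernoulli observations, Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/m$ and $1/\sqrt{m\log N}$. For fixed $A$, our rate has their profile, and our contribution is the dependence on $A$. We use the duality between estimators and priors (Polyanskiy and Wu, 2019) and, like Polyanskiy et al. (2017), the three-lines theorem.

• **Approximate Degree.** The OR of $A$ bits has approximate degree $\Theta(\sqrt A)$ (Nisan and Szegedy, 1994). Composing this approximation with a separate test for each action leads to a bias of about $\sqrt A/m$. The closest result to ours is Sherstov's (2018) bound $\mathcal O(\sqrt n\,r^{1/4})$ for deciding whether $n$ items cover a range of size $r$, which Bun et al. (2018) show is nearly tight when $r\asymp n$.

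Our upper bound follows Sherstov's outline: expand a Chebyshev polynomial into terms of total weight $e^{\mathcal O(\sqrt A)}$, and approximate each term very accurately. His terms are conjunctions, for which such approximations were known (Buhrman et al., 1999). Ours are powers of a characteristic function. Their approximation, Proposition 1, is new to our knowledge. Our lower bound uses one-sided priors in the spirit of Bun and Thaler (2015).

**Notation:** $\mathcal M(\mathcal X)$ is the set of probability measures on $\mathcal X$, and $\delta_x$ is a point mass. We write $(u\otimes v)w=u\langle v,w\rangle$ and $\{a\}^+=\max\{a,0\}$. The Chebyshev polynomial of degree $D$ is $T_D$. The average of $n$ i.i.d. copies of $X$ is $\bar X_n$. The letters $c,C$ denote positive absolute constants, and $\mathcal O(\cdot)$ hides only absolute constants.

## 3 Mean-Field Multi-Agent RL

Let $\mathcal S$ be a compact metric space and $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. A meta state $\omega=(s,d)\in\Omega=\mathcal S\times\mathcal M(\mathcal S)$ consists of a representative agent's state and the population distribution. Let $\psi:\mathcal S\times\mathcal S\times\mathcal A\to\mathcal H$ be the known, measurable feature map of a separable RKHS. The mean embedding is $\mu(\omega,a)=\mathbb E_{s'\sim d}\,\psi(s,s',a)$. At step $h\le H$, the reward and transition are

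$$r_h(\omega,a)=\langle\mu(\omega,a),\theta_h\rangle\in[0,1],\qquad p_h(\cdot\mid\omega,a)=\langle\mu(\omega,a),v_h(\cdot)\rangle\in\mathcal M(\Omega),\tag{1}$$

for an unknown $\theta_h\in\mathcal H$ and an unknown $\mathcal H$-valued measure $v_h$ on $\Omega$.

A policy consists of maps $\pi_h:\Omega\to\mathcal M(\mathcal A)$, and $V_h^\pi$ is its expected reward from step $h$ on. With $\pi^*$ an optimal policy, we set $\texttt{SubOpt}(\pi;\omega)=V_1^{\pi^*}(\omega)-V_1^\pi(\omega)$.

**Remark 1.** Model (1) is equation (4) of Chen et al. (2021), on which their analysis rests. It allows the next population distribution to be random, as under common noise, and our lower bound uses this. As in their work, policies are functions of the true meta state. Only the training data are subsampled.

For bounded measurable $V$, the Bellman operator satisfies

$$(\mathbb B_hV)(\omega,a):=r_h(\omega,a)+\int V\,dp_h(\cdot\mid\omega,a)=\Big\langle\mu(\omega,a),\ \theta_h+\int V\,dv_h\Big\rangle.\tag{2}$$

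Each $Q$-value is therefore an average over the population, and the optimal value is the largest of $A$ such averages. This leads to the functional

$$\mathrm{Max}(P)=\max_{a\le A}\ \mathbb E_{X\sim P}[X_a],$$

where $P$ is a law on $\mathbb R^A$ whose coordinates may be arbitrarily dependent.

## 4 Offline Pessimistic Value Iteration with Virtual Agents

An unknown behavior policy generates $N$ i.i.d. trajectories $(\omega_h^i,a_h^i)_{h\le H}$, with $\omega_h^i=(s_{h,0}^i,d_h^i)$. The dataset records $s_{h,0}^i$, $a_h^i$, the reward $r_h^i$, and states $s_{h,1}^i,\dots,s_{h,m}^i$. Given the trajectories, these last states are independent, with $s_{h,j}^i\sim d_h^i$.

**Virtual Agents** We call $F:\mathcal M(\mathcal X)\to\mathbb R$ a *polynomial of degree at most $k$* if $F(P)=\int g\,dP^{\otimes k}$ for a bounded measurable $g$. Equivalently, $F$ has a bounded unbiased estimator from $k$ samples. Sums and products of polynomials are polynomials, and degrees add under products.

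If $f(y)=\int e^{\mathrm i\langle\xi,y\rangle}\nu(d\xi)$ for a complex measure $\nu$, the Fourier norm $\|f\|_{\mathcal F}$ is the total variation of $\nu$. This norm is submultiplicative and translation invariant.

**Proposition 1.** Let $k,n\ge1$ be integers, and let $f:\mathbb R^A\to\mathbb R$ have finite Fourier norm. There is a polynomial $F$ of degree at most $k$ such that

$$\big|F(P)-\mathbb E_P f(\bar X_n)\big|\le\|f\|_{\mathcal F}\,e^{-k^2/(2n)}\qquad\text{for every }P\in\mathcal M(\mathbb R^A).$$

The bound resembles the approximation of $x^n$ on $[-1,1]$ by Newman and Rivlin (1976), but here the base is complex. For a single frequency, the target is $z^n$ with $z=\mathbb E\zeta$ and $\zeta=e^{\mathrm i\langle\xi,X\rangle/n}$. By orthogonality on the circle, every polynomial in $(z,\bar z)$ of degree below $n$ has uniform error at least $1$ on the unit disc. Our construction avoids this obstacle by also using the higher moments $\mathbb E\zeta^j$, each of which costs only one sample.

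We use Proposition 1 to estimate $\mathrm{Max}$. Define

$$\rho(m,k)=\min\left\{1,\ \sqrt{\frac{\log A}{m}},\ A^{1/4}\sqrt{\frac{\log A}{mk}}\right\}.$$

**Proposition 2.** There is an absolute constant $C_0$ such that, for all integers $1\le k\le m/2$, some measurable $G_k:([0,1]^A)^m\to\mathbb R$ satisfies

$$\|G_k\|_\infty\le1+\frac{7e^{2k}}{\sqrt m},\qquad\sup_{P\in\mathcal M([0,1]^A)}\big|\mathbb E_PG_k(X_1,\dots,X_m)-\mathrm{Max}(P)\big|\le C_0\,\rho(m,k).$$

**Pessimistic Value Iteration** Algorithm 1 uses $G_k$ in the regression targets. It estimates the covariance from two different agents, so that sampling noise does not bias the regression.

---

**Algorithm 1** VISTA

**Input:** Dataset, degree $k$, radii $R$ and $\beta$, bias allowance $\eta$.

**Initialize:** Form $H$ disjoint folds of $N_0=\lfloor N/H\rfloor$ trajectories.

**For** $h=H,\dots,1$, with $i$ ranging over fold $h$:

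1. If $h=H$, set $y^i=r_H^i$. Otherwise set $y^i=r_h^i+H\,G_k(X_1^i,\dots,X_m^i)$, where $X_j^i=\big(\widehat q_{h+1}(s_{h+1,0}^i,s_{h+1,j}^i,a)/H\big)_{a\le A}$.
2. With $\psi_j^i=\psi(s_{h,0}^i,s_{h,j}^i,a_h^i)$, compute $\widehat\Sigma_h=N_0^{-1}\sum_i\psi_1^i\otimes\psi_2^i$ and $\widehat b_h=N_0^{-1}\sum_iy^i\psi_1^i$.
3. Let $\mathcal C_h=\{w:\|w\|\le R,\ \|\widehat\Sigma_hw-\widehat b_h\|\le\beta\}$.
4. For $\xi=(s,s',a)$, set $\widehat q_h(\xi)=\min\{\inf_{w\in\mathcal C_h}\langle\psi(\xi),w\rangle-H\eta,\ H-h+1\}^+$, or $0$ if $\mathcal C_h$ is empty.
5. Set $\widehat Q_h(\omega,a)=\mathbb E_{s'\sim d}\,\widehat q_h(s,s',a)$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

**Output:** The greedy policy $\widehat\pi$ for $\widehat Q_1,\dots,\widehat Q_H$.

---

## 5 Suboptimality of Policy Learned by VISTA

**Assumption 1** (Bounded Kernel)**.** $\|\psi(\xi)\|\le1$ for all $\xi$.

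**Assumption 2** (Bounded Weights)**.** For every $h$, $\|\theta_h\|\le1$ and $v_h$ has total variation at most $B$, where $B\ge1$.

No condition on the spectrum of the kernel is needed. Let $\Sigma_h=\mathbb E[\mu(\omega_h,a_h)\otimes\mu(\omega_h,a_h)]$ under the behavior policy, and let

$$\kappa=\min\{m,\log N\}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $m\ge2$, $N\ge\max\{H,2\}$ and $\delta\in(0,1)$. Put $\lambda=(1+\sqrt{2\log(2H/\delta)})/\sqrt{N_0}$, and run Algorithm 1 with

$$k=\max\{1,\lfloor\kappa/8\rfloor\},\quad\eta=C_0\rho(m,k),\quad R=1+BH(1+\eta),\quad\beta=\lambda(1+H\|G_k\|_\infty+R).$$

Define $\Gamma_h(\xi)=6\beta\|(\Sigma_h+\lambda I)^{-1}\psi(\xi)\|$. With probability at least $1-\delta$, for all $\omega$,

$$\texttt{SubOpt}(\widehat\pi;\omega)\le\sum_{h=1}^H\mathbb E_{\pi^*}\big[\mathbb E_{s'\sim d_h}\Gamma_h(s_h,s',a_h)\,\big|\,\omega_1=\omega\big]+8C_0H^2\rho(m,\kappa).$$

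The first term involves only the agent-level features visited by $\pi^*$. The second is not multiplied by any coverage coefficient. For an explicit rate we adopt the coverage condition of Chen et al. (2021). Unlike Assumptions 1 and 2, it forces $\mathcal H$ to be finite dimensional.

**Assumption 3** (Coverage)**.** $\Sigma_h\succeq c_{\min}I$ for all $h$, with $c_{\min}>0$.

**Corollary 1.** If Assumption 3 also holds in Theorem 1, then with probability at least $1-\delta$, for all $\omega$,

$$\texttt{SubOpt}(\widehat\pi;\omega)=\mathcal O\left(\frac{H^{5/2}\sqrt{\log(2H/\delta)}}{c_{\min}}\Big(\frac B{\sqrt N}+\rho(m,\kappa)\Big)\right).$$

The next theorem shows that the dependence on $N$, $m$ and $A$ is nearly optimal.

**Theorem 2.** Let $A\ge2$, $H\ge3$, $m\ge1$ and $N\ge2$. There are two models (1) with a common rank-two kernel, behavior policy and initial meta state $\omega$, satisfying Assumptions 1–3 with $B=2$ and $c_{\min}=1/3$, such that the following holds. For every algorithm, in one of the two models, with probability at least $3/8$,

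$$\texttt{SubOpt}(\widehat\pi;\omega)\ge cH\left(\frac1{\sqrt N}+\frac{\rho(m,\kappa)}{\log^2(2+\min\{A,\kappa\})}\right).$$

If $A\ge(20\kappa)^{20}$, the logarithmic denominator can be omitted.

The same arguments answer the underlying estimation problem.

**Corollary 2.** For $m,A\ge2$, with the infimum over all estimators $G$,

$$\frac{c\,\rho(m,m)}{\log^2\min\{A,m\}}\le\inf_G\sup_{P\in\mathcal M([0,1]^A)}\big|\mathbb E_PG(X_1,\dots,X_m)-\mathrm{Max}(P)\big|\le C\rho(m,m).$$

**Curse of Many Actions** Fix $H$, $B$ and $c_{\min}$, and ignore powers of $\log A$. As $N\to\infty$, the best attainable error is $A^{1/4}/m$ for $A\le m^2$ and $m^{-1/2}$ for larger $A$. Reaching the first of these rates takes exponentially many trajectories. For $\log N\le m$, the sampling term is $m^{-1/2}\min\{1,A^{1/4}/\sqrt{\log N}\}$, so the gain from debiasing is gone once there are about $\log^2N$ actions.

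**Comparison with SAFARI** For $N\ge14$, our hard instances satisfy Assumptions 1–4 of Chen et al. (2021). Their Corollary 1 therefore cannot hold in model (1) under its stated condition $m\ge\log(2/\delta)$. The proof in their Appendix B works with $m\ge32N^2\log(4H/\delta)$. By our Corollary 1, the rate $N^{-1/2}$ already holds for $m\ge N\log A\cdot\min\{1,\sqrt A/\log N\}$. By Theorem 2, this is necessary up to powers of $\log(2+\min\{A,\kappa\})$.

**Technical Overview** A sample of $n\asymp\log A/\epsilon^2$ agents would locate all $A$ means to accuracy $\epsilon$. A Chebyshev polynomial of degree $\mathcal O(\sqrt A)$ then tests whether some mean lies near a given level, and this test has Fourier norm $e^{\mathcal O(\sqrt A)}$. By Proposition 1, its expectation can be reproduced from $\mathcal O(\sqrt{n\sqrt A})$ agents, which gives the fourth root. A search over levels turns the tests into an estimator, and batching the agents controls its magnitude.

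For the lower bound, the expectation of an estimator is an entire function of the means, and small bias limits its growth. We let each action be good with probability $t$, and hide the good actions using moment-matched priors. The growth bound forces the averaged expectation to be close to a polynomial in $t$ of degree below $\sqrt A/4$. Markov's inequality shows that such a polynomial cannot detect a single good action.

## 6 Conclusion

The number of agents that offline MF-MARL must observe grows as the fourth root of the number of actions, until the plug-in maximum becomes nearly optimal. We leave open the remaining logarithmic factor and the dependence on $H$, which lies between $H$ and $H^{5/2}$. Our guarantees are statistical. The estimator $G_k$ is an explicit finite sum, but we do not show that it can be evaluated efficiently.

# Supplementary Material

## A Proof of Theorem 1 — Upper Bound

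**Step 1: The Regression Is Well Specified.** Fix $h$ and condition on folds $h+1,\dots,H$, which determine $\widehat q_{h+1}$. Let $\widetilde V(\omega')$ be the expectation of $HG_k(X_1^i,\dots,X_m^i)$ given $\omega_{h+1}^i=\omega'$. For $h=H$, set $\widetilde V=\widehat V_{H+1}=0$. Proposition 2 gives $\|\widetilde V-\widehat V_{h+1}\|_\infty\le H\eta$. By (2), $\mathbb B_h\widetilde V=\langle\mu,\widetilde w\rangle$ with $\|\widetilde w\|\le R$.

Given trajectory $i$, the variables $\psi_1^i,\psi_2^i,y^i$ are independent. The first two have mean $\mu(\omega_h^i,a_h^i)$, and the third has mean $r_h^i+\widetilde V(\omega_{h+1}^i)$. By the Markov property,

$$\mathbb E[\psi_1^i\otimes\psi_2^i]=\Sigma_h,\qquad\mathbb E\big[\psi_1^i\,(y^i-\langle\psi_2^i,\widetilde w\rangle)\big]=0.$$

**Step 2: The Confidence Set.** Consider the average of $N_0$ i.i.d. Hilbert space vectors of norm at most $K$. Its expected distance from its mean is at most $K/\sqrt{N_0}$. By McDiarmid's inequality, the distance is at most $K\lambda$ with probability at least $1-\delta/(2H)$. Apply this to both variables in Step 1, using the Hilbert–Schmidt norm for the first. With probability at least $1-\delta$, for all $h$,

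$$\|\widehat\Sigma_h-\Sigma_h\|_{\rm op}\le\lambda\quad\text{and}\quad\widetilde w\in\mathcal C_h.$$

On this event, every $w\in\mathcal C_h$ satisfies $\|(\Sigma_h+\lambda I)(w-\widetilde w)\|\le2\beta+4R\lambda\le6\beta$. Hence $|\langle\psi(\xi),w-\widetilde w\rangle|\le\Gamma_h(\xi)$.

**Step 3: Pessimism.** Let $q_h(s,s',a)=(\mathbb B_h\widehat V_{h+1})((s,\delta_{s'}),a)\in[0,H-h+1]$. Since $p_h$ is a probability kernel, $|q_h-\langle\psi,\widetilde w\rangle|\le H\eta$. Step 2 gives

$$q_h-\Gamma_h-2H\eta\le\inf_{w\in\mathcal C_h}\langle\psi,w\rangle-H\eta\le q_h.$$

Truncation to $[0,H-h+1]$ preserves both inequalities. Averaging over $s'\sim d$ and using (2),

$$0\le(\mathbb B_h\widehat V_{h+1}-\widehat Q_h)(\omega,a)\le\mathbb E_{s'\sim d}\Gamma_h(s,s',a)+2H\eta.\tag{3}$$

**Step 4: Completing the Proof.** The left inequality in (3) gives $\widehat V_h\le V_h^{\widehat\pi}$ by backward induction. Since $\widehat V_h\ge\widehat Q_h(\cdot,a)$ for every $a$, telescoping along $\pi^*$ gives

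$$V_1^{\pi^*}(\omega)-\widehat V_1(\omega)\le\sum_h\mathbb E_{\pi^*}\big[(\mathbb B_h\widehat V_{h+1}-\widehat Q_h)(\omega_h,a_h)\mid\omega_1=\omega\big].$$

Now apply the right inequality in (3). Finally, $k\ge\kappa/16$ implies $\eta\le4C_0\rho(m,\kappa)$. □

## B Proof of Corollary 1

Assumption 3 gives $\Gamma_h\le6\beta/c_{\min}$ and $c_{\min}\le1$. Since $e^{2k}\le e^2N^{1/4}$ and $N_0\ge N/(2H)$,

$$\beta\le CH^{3/2}\sqrt{\log(2H/\delta)}\,\big(BN^{-1/2}+N^{-1/4}m^{-1/2}\big).$$

Since $\kappa\le\log N\le\sqrt N$, we have $N^{-1/4}m^{-1/2}\le C\rho(m,\kappa)$. Substituting into Theorem 1 completes the proof. □

## C Proof of Theorem 2 and Corollary 2 — Lower Bound

We need two lemmas, proved in Appendix D. The first is the classical polarization bound.

**Lemma 1.** A polynomial $F$ of degree at most $k$ on $\mathcal M(\mathcal X)$ can be written as $\int g\,dP^{\otimes k}$ with $\|g\|_\infty\le(2e)^k\sup_P|F(P)|$.

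**Lemma 2.** Let $k$ be a real number with $10\le k\le20m$ and $\rho(m,k)\ge e^{-k/4}$. If $g:(\{0,1\}^A)^m\to[-e^k,e^k]$, then

$$\sup_{P\in\mathcal M(\{0,1\}^A)}\Big|\int g\,dP^{\otimes m}-\mathrm{Max}(P)\Big|\ge\frac{c\,\rho(m,k)}{\log^2\min\{A,k\}}.$$

If $A\ge k^{20}$, the denominator can be omitted.

*Proof of Theorem 2.* **Step 1: From Priors to Models.** Let $\mathcal S=\{0,1\}^A$ and $\psi(s,s',a)=(s'_a,1-s'_a)\in\mathbb R^2$. Then $\mu(\omega,a)=(x_a,1-x_a)$, where $x_a=\mathbb E_{s'\sim d}\,s'_a$. Write $\omega_+=(\mathbf1,\delta_{\mathbf1})$ and $\omega_-=(\mathbf0,\delta_{\mathbf0})$.

For a prior $\Lambda$ on $\mathcal M(\mathcal S)$, let $\bar\Lambda\in\mathcal M(\Omega)$ be the equal mixture of three laws: $\delta_{\omega_+}$, $\delta_{\omega_-}$, and the law of $(s,d)$ with $d\sim\Lambda$ and $s\sim d$. Given priors $\Lambda_0,\Lambda_1$, the two models have

$$v_1=(\bar\Lambda_0,\bar\Lambda_1)\qquad\text{and}\qquad v_1=(\bar\Lambda_1,\bar\Lambda_0),$$

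respectively. In both models, $v_h=(\delta_{\omega_+},\delta_{\omega_-})$ for $h\ge2$, $\theta_1=\theta_2=0$, and $\theta_h=(1,0)$ for $h\ge3$. The initial meta state is $(e_1,\delta_{e_1})$, with $e_1=(1,0,\dots,0)$. The behavior policy is uniform on $\{1,2\}$ at step 1 and uniform on $\mathcal A$ afterwards. Then $\Sigma_1=I/2$. For $h\ge2$, each of $\omega_\pm$ has probability at least $1/3$, so $\Sigma_h\succeq I/3$.

At step 1, action 1 selects one prior and every other action selects the other. At step 2, action $a$ leads with probability $x_a$ to the absorbing state $\omega_+$, which pays $H-2$ in total. A wrong first action thus costs $(H-2)\Delta/3$, where

$$\Delta=\int\mathrm{Max}\,d\Lambda_1-\int\mathrm{Max}\,d\Lambda_0>0.$$

Suppose the two dataset laws are within total variation $1/4$. Then in one model, with probability at least $3/8$, the learned policy puts mass at least $1/2$ on wrong first actions. On that event $\texttt{SubOpt}\ge H\Delta/18$. It suffices to find such priors for each of the two terms in the theorem.

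**Step 2: The Term $N^{-1/2}$.** Let $\Lambda_1,\Lambda_0$ put mass $\frac12\pm t$ on $\delta_{\mathbf1}$ and the rest on $\delta_{\mathbf0}$, with $t=1/(16\sqrt N)$. The Kullback–Leibler divergence per trajectory is at most $32t^2$. Pinsker's inequality bounds the total variation between datasets by $1/4$, and $\Delta=2t$.

**Step 3: The Term $\rho$.** By Step 2 we may assume $\rho(m,\kappa)\ge N^{-1/2}$. Since also $\rho(m,m)\ge e^{-m}$, we have $\rho(m,\kappa)\ge e^{-\kappa}$. Put $m'=m+2$ and $k=20\kappa$. Then $10\le k\le20m'$, and

$$\rho(m',k)\ge\rho(m,\kappa)/8\ge e^{-k/4}.$$

On the compact simplex $\mathcal M(\mathcal S)$, consider the convex set of continuous functions

$$\mathcal K=\Big\{P\mapsto\int g\,dP^{\otimes m'}:\ \max g-\min g\le4N\Big\}.$$

If $F\in\mathcal K$ is within distance $1$ of $\mathrm{Max}$, then $|F|\le2$ and $|g|\le4N+2$. By Lemma 1, $F$ has a representation with $|g|\le\min\{4N+2,\ 2(2e)^{m'}\}\le e^k$. Lemma 2 shows that the uniform distance from $\mathrm{Max}$ to $\mathcal K$ is at least

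$$\eta=c\,\rho(m,\kappa)/\log^2(2+\min\{A,\kappa\}),$$

with no denominator when $A\ge k^{20}$.

Separate $\mathcal K$ from the open ball of radius $\eta$ around $\mathrm{Max}$. The Hahn–Banach and Riesz theorems give a signed measure $\Lambda$ of norm $1$ with

$$\int\mathrm{Max}\,d\Lambda\ge\eta+\sup_{F\in\mathcal K}\int F\,d\Lambda.$$

Since $\mathcal K$ contains all constants, $\Lambda=(\Lambda_1-\Lambda_0)/2$ for two priors. With $Q_j=\int P^{\otimes m'}\Lambda_j(dP)$, the inequality reads $\Delta/2\ge\eta+2N\,\mathrm{TV}(Q_0,Q_1)$. As $\Delta\le1$, we get $\Delta\ge2\eta$ and $\mathrm{TV}(Q_0,Q_1)\le1/(4N)$.

A recorded trajectory depends on $d_2$ only through $m'$ independent draws. These are the representative agent, the $m$ sampled agents, and one more agent whose coordinate $a_2$ decides the transition. The dataset laws are therefore within total variation $1/4$. □

*Proof of Corollary 2.* The upper bound is Proposition 2 with $k=\lfloor m/2\rfloor$. For the lower bound, restrict to laws on $\{0,1\}^A$. If the bias is at most $1$, Lemma 1 gives an estimator with the same expectation and with absolute value at most $2(2e)^m\le e^{20m}$. Lemma 2 applies with $k=20m$, because $\rho(m,20m)\ge\rho(m,m)/5\ge e^{-5m}$. □

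## D Proofs of Supporting Results

### D.1 Proof of Proposition 1

The case $k\ge n$ is trivial, so assume $k<n$.

**Step 1: A Bounded Generating Function.** A set of cuts $S\subseteq\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into consecutive blocks of lengths $n_0,\dots,n_{|S|}$. With $X_0,X_1,\dots$ i.i.d. from $P$, let

$$F_S(P)=\mathbb Ef\Big(\frac1n\sum_{l=0}^{|S|}n_lX_l\Big).$$

This is a polynomial of degree at most $|S|+1$. Define

$$\Phi(z)=\sum_Sz^{\,n-1-|S|}(1-z)^{|S|}F_S(P)=\sum_{j=0}^{n-1}c_j(P)z^j.$$

Our target is $c_0(P)=\Phi(0)=\mathbb Ef(\bar X_n)$.

Consider first $f(y)=e^{\mathrm i\langle\xi,y\rangle}$. On $L^2(P)$, let $U$ be multiplication by $e^{\mathrm i\langle\xi,x\rangle/n}$, let $\Pi$ be the orthogonal projection onto constants, and let $E_z=zI+(1-z)\Pi$. Expanding each $E_z$ into its two terms shows that

$$\Phi(z)=\langle U(E_zU)^{n-1}\mathbf1,\mathbf1\rangle.$$

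For $|z|=1$, both $U$ and $E_z=\Pi+z(I-\Pi)$ are unitary, so $|\Phi(z)|\le1$. By linearity in $f$, we have $|\Phi|\le\|f\|_{\mathcal F}$ on the unit circle in general. Parseval's identity gives

$$\sum_jc_j(P)^2\le\|f\|_{\mathcal F}^2.\tag{4}$$

**Step 2: Extracting the Constant Term.** For a real univariate polynomial $q$ of degree at most $k-1$, set

$$F(P)=\sum_jq(j)c_j(P)=\Big[q\Big(z\frac d{dz}\Big)\Phi\Big](1).$$

Terms with $|S|\ge k$ vanish to order at least $k$ at $z=1$ and contribute nothing. So $F$ is a fixed linear combination of the $F_S$ with $|S|\le k-1$, and has degree at most $k$. Let $\mathbb 1_0$ be the indicator of $0$ on $\{0,\dots,n-1\}$. By (4) and Cauchy–Schwarz,

$$|F(P)-c_0(P)|\le\|f\|_{\mathcal F}\,\|q-\mathbb 1_0\|_{\ell_2}.$$

**Step 3: Choosing $q$.** We use the discrete Chebyshev polynomials $t_0,\dots,t_{n-1}$ (Szegő, 1975, §2.8). They are orthogonal on $\{0,\dots,n-1\}$, $t_i$ has degree $i$, and

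$$\|t_i\|_{\ell_2}^2=\frac n{2i+1}\prod_{l=1}^i(n^2-l^2),\qquad|t_i(0)|=\prod_{l=1}^i(n-l).$$

With $R_i=\prod_{l=1}^i\frac{n-l}{n+l-1}$, these formulas give $t_i(0)^2/\|t_i\|^2=R_i-R_{i+1}$ and $R_n=0$. Let $q$ be the orthogonal projection of $\mathbb 1_0$ onto polynomials of degree at most $k-1$. Then $\|q-\mathbb 1_0\|^2=R_k$. The $l$-th factor of $R_k$ equals $\frac{1-u}{1+u}\le e^{-2u}$, with $u=\frac{2l-1}{2n-1}$. Hence $R_k\le e^{-k^2/n}$. □

### D.2 Proof of Lemma 1

Let $g$ represent $F$. Given $x_1,\dots,x_k$ and a nonempty $S\subseteq\{1,\dots,k\}$, let $P_S=|S|^{-1}\sum_{i\in S}\delta_{x_i}$. Then $|S|^kF(P_S)$ is the sum of $g(x_{j(1)},\dots,x_{j(k)})$ over all maps $j$ into $S$. Inclusion–exclusion retains only the bijections, so the symmetrization of $g$ equals

$$\frac1{k!}\sum_{S\ne\emptyset}(-1)^{k-|S|}|S|^kF(P_S).$$

It also represents $F$, and it is bounded by $(2^kk^k/k!)\sup|F|\le(2e)^k\sup|F|$. □

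### D.3 Proof of Proposition 2

Write $\alpha=A^{1/4}\sqrt{\log A}$, so that $\log A\le\alpha\le\sqrt A$. Call a law on $\mathbb R^A$ with mean $u$ *$b$-concentrated* if $\mathbb P(|(\bar X_n)_a-u_a|>t)\le2e^{-2nbt^2}$ for all $n$, $a$ and $t>0$. By Hoeffding's inequality, this holds for any translate of an average of $b$ i.i.d. vectors in $[0,1]^A$.

**Lemma 3.** Let $t\in\mathbb R$, $0<\epsilon\le b^{-1/2}$, and let $j\ge1$ be an integer. There is a polynomial $F:\mathcal M(\mathbb R^A)\to[0,1]$ of degree at most $Cj\alpha/(\epsilon\sqrt b)$ such that, for every $b$-concentrated $P$,

$$|\mathrm{Max}(P)-t|\le\epsilon\ \Rightarrow\ F(P)\ge1-4e^{-j},\qquad\mathrm{Max}(P)\le t-4\epsilon\ \Rightarrow\ F(P)\le4e^{-j}.$$

*Proof.* Let $D=\lceil3\sqrt A\rceil$, and define

$$\sigma(y)=\frac1A\sum_a\Big\{1-\frac{|y_a-t|}{3\epsilon}\Big\}^+,\qquad W(s)=\frac{1-T_D(1-2s)}{2D^2s},\qquad f=W(\sigma)^j.$$

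The triangle function is a characteristic function, so $\|\sigma\|_{\mathcal F}\le1$. The polynomial $W$ satisfies $W(\sin^2\vartheta)=\sin^2(D\vartheta)/(D\sin\vartheta)^2$. Hence $W(0)=1$, $0\le W\le1$ on $[0,1]$, and $W\le1/3$ on $[1/(3A),1]$. All roots of $T_D(1-2s)$ are positive, so its coefficients have absolute sum $T_D(3)\le6^D$. Therefore $\|f\|_{\mathcal F}\le e^{2Dj}$.

Put $\delta=e^{-j}$ and $n=\lceil(j+\log2A)/(b\epsilon^2)\rceil\le Cj\log A/(b\epsilon^2)$. Proposition 1 gives a polynomial $\widetilde F$ of degree at most $\lceil\sqrt{6nDj}\rceil$ that is within $\delta$ of $\mathbb E_Pf(\bar X_n)\in[0,1]$ for every $P$. Thus $F=(1+\delta-\widetilde F)/(1+2\delta)$ has values in $[0,1]$ and the claimed degree.

For $b$-concentrated $P$, we have $\|\bar X_n-u\|_\infty\le\epsilon$ with probability at least $1-\delta$. On this event, $\sigma(\bar X_n)\ge1/(3A)$ in the first case of the lemma, and $\sigma(\bar X_n)=0$ in the second. So $\mathbb Ef\le2\delta$ in the first case and $\mathbb Ef\ge1-\delta$ in the second. Both claims follow. □

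**Step 1: A Polynomial Search.** Fix integers $b,J\ge1$, and put $\epsilon_j=(5/7)^{J-j}/\sqrt b$. Given $P$, we define random nested intervals $I_j$ of length $7\epsilon_j$, starting from $I_J=[-3.5/\sqrt b,3.5/\sqrt b]$.

If $j\ge1$ and $I_j=[v-7\epsilon_j,v]$, take $F$ from Lemma 3 with parameters $(v-\epsilon_j,\epsilon_j,j)$. With probability $F(P)$, set $I_{j-1}=[v-5\epsilon_j,v]$. Otherwise set $I_{j-1}=[v-7\epsilon_j,v-2\epsilon_j]$.

Let $F^*(P)$ be the expected midpoint of $I_0$. Summing over the $2^J$ paths shows that $F^*$ is a polynomial of degree at most

$$\sum_{j=1}^JCj\alpha(7/5)^{J-j}\le C_1\alpha(7/5)^J,$$

for an absolute constant $C_1\ge1$. Moreover, $|F^*(P)|\le3.5/\sqrt b$ for every $P$.

Suppose $P$ is $b$-concentrated and $\mathrm{Max}(P)\in I_J$. By Lemma 3, the search loses $\mathrm{Max}(P)$ at stage $j$ with probability at most $4e^{-j}$, and the final error is then at most $7\epsilon_j$. Since $7/5<e$,

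$$|F^*(P)-\mathrm{Max}(P)|\le7\epsilon_0+\sum_{j=1}^J28e^{-j}\epsilon_j\le C\epsilon_0.\tag{5}$$

**Step 2: The Estimator.** Hoeffding's inequality and a union bound give

$$\mathbb E\big(\max_a(\bar X_n)_a-\mathrm{Max}(P)\big)^2\le\frac{1+\log2A}{2n}\le\frac{2\log A}n\tag{6}$$

for laws on $[0,1]^A$. If $k\le2C_1\sqrt A$, then $G_k=\max_a(\bar X_m)_a$ already has bias $\mathcal O(\rho(m,k))$.

Otherwise $\rho(m,k)=\alpha/\sqrt{mk}$. Take $b=\lfloor m/(2k)\rfloor\ge m/(4k)$, and let $J\ge1$ be the largest integer with $C_1\alpha(7/5)^J\le k$. Then $\epsilon_0\le C\alpha/(k\sqrt b)$. By Lemma 1, $F^*$ has a representation $g$ in $k$ variables with

$$|g|\le7(2e)^k\sqrt{k/m}\le7e^{2k}/\sqrt m.$$

Let $\widehat u$ be the plug-in maximum of the first $kb$ samples. Split the next $kb$ samples into $k$ batches with averages $Y_1,\dots,Y_k$, and set

$$G_k=\widehat u+g(Y_1-\widehat u\mathbf1,\dots,Y_k-\widehat u\mathbf1).$$

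Given $\widehat u$, the arguments of $g$ are i.i.d. from a $b$-concentrated law whose $\mathrm{Max}$ is $Z=\mathrm{Max}(P)-\widehat u$. If $|Z|\le3.5/\sqrt b$, the conditional bias is at most $C\epsilon_0$ by (5). If not, it is at most $2|Z|\le\sqrt b\,Z^2$. By (6), the total bias is at most

$$C\epsilon_0+\frac{2\log A}{k\sqrt b}=\mathcal O\Big(\frac\alpha{\sqrt{mk}}\Big).\qquad\square$$

### D.4 Proof of Lemma 2

We first record a form of the argument of Nisan and Szegedy (1994).

**Lemma 4.** Let $\gamma\in[1/3,1]$ and $1/n\le t_0\le1$. If a univariate polynomial $q$ is within $0.02$ of $1-(1-\gamma t)^n$ on $[0,t_0]$, then $(\deg q)^2\ge nt_0/5$.

*Proof.* We have $q(1/n)-q(0)\ge1-e^{-1/3}-0.04>0.24$. Since $|q-\frac12|\le0.52$ on $[0,t_0]$, Markov's polynomial inequality gives $|q'|\le1.04(\deg q)^2/t_0$ there. Comparing the two bounds proves the claim. □

Let $\eta$ denote the supremum in Lemma 2.

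**Case 1: $A<k^{20}$.** The hypotheses give $m\le\log A/\rho(m,k)^2\le20e^{k/2}\log k\le e^k$. We use only $n=\min\{A,\lfloor k^2\rfloor\}$ coordinates and fix the others at zero. Set

$$L=1+\lceil\log n\rceil,\qquad D=\lceil\sqrt n/4\rceil,\qquad\tau=\frac k{\sqrt n},\qquad r=n^{1/4}\sqrt{\frac L{mk}},$$

$$M=e^{-20}r,\qquad\vartheta_*=M/L^2,\qquad\epsilon=\tfrac12\sin\vartheta_*.$$

Then $L\ge2$, $\tau\ge1$, $mr^2\tau=L$, and $r\tau\ge m^{-1/2}\ge e^{-k/2}$. Since $k\le20m$, we also have $r^2\le L/m\le8$. Hence $M<1$ and $\epsilon\ge\vartheta_*/4$. Suppose for contradiction that $\eta\le\epsilon/100$.

*Step 1: Growth in the complex domain.* Let $F(\vartheta)$ be the expectation of $g-\frac12$ when the coordinates are independent Bernoulli variables with means $(1+\sin\vartheta_a)/2$. This extends to an entire function on $\mathbb C^n$. The identity $|\frac{1+\sin z}2|+|\frac{1-\sin z}2|=\cosh(\operatorname{Im}z)$ and the bias bound give

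$$|F(\vartheta)|\le2e^{k+m\|\operatorname{Im}\vartheta\|_2^2/2}\ \text{ on }\mathbb C^n,\qquad|F(\vartheta)|\le\eta+\tfrac12\|\vartheta\|_\infty\ \text{ on }\mathbb R^n.$$

Take $x,y\in[-r,r]^n$, where $y$ has at most $D$ nonzero entries. The function $F(x+zy)/(z+\mathrm i)$ is bounded and holomorphic on the strip $0\le\operatorname{Im}z\le\tau$. Its modulus is at most $2r$ on the lower edge. On the upper edge, its modulus is at most

$$2\tau^{-1}e^{k+mDr^2\tau^2/2}\le2r\,e^{3k/2+DL\tau/2}.$$

Hadamard's three-lines theorem at $z=\mathrm i$, together with $\sqrt n\le4D\le2DL$, gives

$$|F(x+\mathrm iy)|\le4r\,e^{3\sqrt n/2+DL/2}\le4r\,e^{4DL}.\tag{7}$$

*Step 2: One-sided priors.* Let $y_0,\dots,y_L$ be the Chebyshev extreme points of $[-M,0]$. Let $\ell_0,\dots,\ell_L$ be the values at $\vartheta_*$ of the corresponding Lagrange basis polynomials. They sum to $1$ and alternate in sign, so

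$$\sum_j|\ell_j|=T_L(1+2/L^2)\le\cosh2<4.$$

The measures $\sum_j\{\ell_j\}^+\delta_{y_j}$ and $\delta_{\vartheta_*}+\sum_j\{-\ell_j\}^+\delta_{y_j}$ have the same moments of orders $0,\dots,L$, and common mass in $[1,3]$. Normalize them to probability measures $\nu_0$ and $\nu_1$. Then $\nu_0$ is supported on $[-M,0]$, while $\nu_1$ has mass $\gamma\ge1/3$ at $\vartheta_*$ and the rest on $[-M,0]$. For any entire function $f$, Cauchy's coefficient estimate gives

$$\Big|\int f\,d(\nu_1-\nu_0)\Big|\le2\sum_{j>L}e^{-20j}\max_{|z|\le r}|f(z)|\le e^{-20L}\max_{|z|\le r}|f(z)|.\tag{8}$$

*Step 3: A low-degree approximation.* For $t\in[0,1]$, let $\nu_t=(1-t)\nu_0+t\nu_1$ and

$$\Psi(t)=\int F(\vartheta_1,\dots,\vartheta_{n-1},0)\,d\nu_t^{\otimes(n-1)}.$$

Because the last coordinate is $0$, the largest mean is $\frac12+\epsilon$ if some $\vartheta_a$ equals $\vartheta_*$, and is $\frac12$ otherwise. Thus $\Psi(t)$ is within $\eta$ of $\epsilon(1-(1-\gamma t)^{n-1})$.

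The derivative $\Psi^{(D)}(t)$ is a sum of at most $n^D\le e^{DL}$ integrals. Each has $\nu_1-\nu_0$ in $D$ coordinates and $\nu_t$ in the others. Applying (8) in these $D$ coordinates and then (7),

$$|\Psi^{(D)}(t)|\le4r\,e^{-15DL}\le\frac{e^{-20}r}{400L^2}\le\frac\epsilon{100}.$$

The middle inequality holds because $1600L^2\le e^{15L-20}$ for $L\ge2$. Hence the Taylor polynomial of $\Psi/\epsilon$ of degree $D-1$ is within $0.02$ of $1-(1-\gamma t)^{n-1}$ on $[0,1]$. Lemma 4 gives $(D-1)^2\ge(n-1)/5\ge n/10$. This contradicts $(D-1)^2<n/16$.

We conclude that $\eta>\epsilon/100\ge c\,n^{1/4}/(\sqrt{mk}\,\log^{3/2}n)$. The claim follows from

$$\rho(m,k)\le2n^{1/4}\sqrt{\log A/(mk)}\qquad\text{and}\qquad\log n\le\log A\le20\log\min\{A,k\}.$$

**Case 2: $A\ge k^{20}$.** Let $\epsilon=\min\{1/2,\sqrt{\log A/(8m)}\}\ge\rho(m,k)/3$, and suppose $\eta\le\epsilon/100$. Let $Q_0,Q_1$ be the laws of $m$ independent Bernoulli variables with means $\frac12$ and $\frac12+\epsilon$. Under $Q_0$, the variable $\ell=dQ_1/dQ_0-1$ has mean zero and second moment at most $(1+4\epsilon^2)^m\le\sqrt A$.

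View $g$ as a function of $A$ columns of length $m$, and let $\ell_a$ be $\ell$ evaluated on column $a$. Define

$$\Psi(t)=\mathbb E_{Q_0^{\otimes A}}\Big[\big(g-\tfrac12\big)\prod_{a=1}^A(1+t\ell_a)\Big]=\sum_jc_jt^j.$$

This is the expectation of $g-\frac12$ when each action independently has mean $\frac12+\epsilon$ with probability $t$, and mean $\frac12$ otherwise. It is therefore within $\eta$ of $\epsilon(1-(1-t)^A)$.

Products of the $\ell_a$ over distinct sets are orthogonal, so Cauchy–Schwarz gives $|c_j|\le e^kA^{3j/4}$ for $j\ge1$. Let $t_0=A^{-3/4}/e$. On $[0,t_0]$, truncating $\Psi$ at degree $\lceil2k\rceil\le3k$ changes it by at most $e^{-k}\le e^{-k/4}/300\le\epsilon/100$. Lemma 4 gives

$$9k^2\ge A^{1/4}/(5e)\ge k^5/(5e),$$

which is false for $k\ge10$. Hence $\eta\ge\rho(m,k)/300$. □
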